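# Near-Optimal Distributionally Robust Active Learning with Matérn Kernels for Every Ambiguity Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust active learning seeks a predictor whose squared error is small under every target distribution in an ambiguity set $\mathcal P$. For Gaussian process regression, Takeno et al. (2025) bounded this worst-case error at a rate that does not depend on $\mathcal P$, and asked for a near-optimal algorithm. We answer this question for Matérn kernels on a cube. For every ambiguity set, under both the frequentist and the Bayesian assumption, we give an explicit lower bound for all algorithms and an algorithm that attains it up to logarithmic factors. The new rates are polynomially faster for many ambiguity sets. In the frequentist case our algorithm uses the observed labels to choose its inputs, and we prove that this is necessary: when only some input coordinates may shift, every algorithm that chooses inputs without looking at labels is polynomially suboptimal.

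## 1 Introduction

When labels are costly, active learning (AL) lets the learner decide where to request them. The best locations depend on the distribution of the test inputs, which is seldom known exactly. Distributionally robust AL (DRAL) (Frogner et al., 2021) therefore judges a predictor built from $T$ labels by its largest expected error $E_T$ over an ambiguity set $\mathcal P$.

For Gaussian process regression (GPR), Takeno et al. (2025) proposed two methods based on the posterior variance. They proved $E_T=O(\gamma_T\log(T/\delta)/T)$ with probability $1-\delta$, where $\gamma_T$ is the maximum information gain. On continuous domains their analysis covers linear, squared exponential, and Matérn kernels. For the first two, the bound is within logarithmic factors of the parametric rate $1/T$. For the Matérn-$\nu$ kernel in dimension $d$, it is of order $T^{-2\nu/(2\nu+d)}\log(T/\delta)$, and the estimate of $\gamma_T$ behind this is sharp (Janz et al., 2026).

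However, this bound is the same for every $\mathcal P$, and uncertainty sampling attains it without using $\mathcal P$ at all. Takeno et al. left open the optimal rate and an algorithm that reaches it.

This paper settles both questions for Matérn kernels, up to logarithmic factors. We make three contributions.

1. We define two explicit quantities $\Lambda_T^{\rm F}$ and $\Lambda_T^{\rm B}$ for an arbitrary $\mathcal P$. They bound the error of every algorithm from below under the frequentist and the Bayesian assumption, respectively (Theorem 3.3).
2. We give an elimination algorithm that attains these quantities up to powers of $\log(T/\delta)$, with constants independent of $\mathcal P$ (Theorems 4.1 and 4.2). It needs no convexity, symmetry, or density condition on $\mathcal P$.
3. We evaluate the rates for several families and prove a polynomial benefit from using labels during the design. For example, let $d=2$ and $\nu=3/2$, and let one coordinate shift arbitrarily. Ignoring logarithms, the previous frequentist bound is $T^{-3/5}$, no label-free design can beat $T^{-2/3}$, and the optimal rate is $T^{-5/7}$.

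## 2 Background

### 2.1 Matérn Kernels

Let $\mathcal X=[0,1]^d$. Let $k$ be the Matérn kernel with smoothness $\nu>0$, lengthscale $\ell$, and $k(x,x)=1$. Write $\mathcal H_k$ for its reproducing kernel Hilbert space on $\mathcal X$, and put $s=\nu+d/2$. We use two standard facts.

**Lemma 2.1.**

1. $\mathcal H_k$ consists of the restrictions to $\mathcal X$ of functions in the Sobolev space $H^s(\mathbb R^d)$, and its norm is equivalent to the quotient norm (Aronszajn, 1950; Wendland, 2005, Theorem 10.12).
2. If $Q$ is a cube of side $h$ and $f\in H^s(Q)$, there is a polynomial $P$ of degree less than $s$ with $\sup_{\overline Q}|f-P|\le Ch^\nu|f|_{H^s(Q)}$.

Here $|\cdot|_{H^s(Q)}$ is the Sobolev–Slobodeckij seminorm, whose square is superadditive over disjoint cubes. Part 2 is the Bramble–Hilbert lemma of integer or fractional order (Dupont and Scott, 1980), combined with the Sobolev embedding and scaling.

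### 2.2 Regularity Assumptions and the Existing Guarantee

Querying $x_t\in\mathcal X$ returns the label $y_t=f(x_t)+\epsilon_t$. We work under one of two assumptions.

**Assumption 2.2 (frequentist).** We have $\|f\|_{\mathcal H_k}\le B$, and the $\epsilon_t$ are i.i.d. and $R$-sub-Gaussian.

**Assumption 2.3 (Bayesian).** The function $f$ is a continuous sample path of $\mathcal{GP}(0,k)$, and the $\epsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $f$.

Unless stated otherwise, positive constants $c,C$ depend only on $d,\nu,\ell,B,R,\sigma$.

Corollary 4.3 of Takeno et al. (2025) applies to Matérn kernels with $\nu>1$ under Assumption 2.2 and with $\nu>2$ under Assumption 2.3. Together with $\gamma_T\asymp T^{d/(2\nu+d)}$ (Janz et al., 2026), it gives
$$E_T=O\big(T^{-2\nu/(2\nu+d)}\log(T/\delta)\big)\quad\text{with probability at least }1-\delta. \tag{1}$$

## 3 Problem Statement and Its Properties

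### 3.1 Problem Statement

Let $\mathcal P$ be any nonempty set of Borel probability distributions on $\mathcal X$. An algorithm chooses at most $T$ inputs sequentially, possibly at random, and returns a predictor $\hat f$. Its error is
$$E_T=\|f-\hat f\|_{\mathcal P}^2,\qquad \|g\|_{\mathcal P}^2:=\sup_{p\in\mathcal P}\mathbb E_{x\sim p}[g(x)^2].$$
We take such suprema to be measurable. Note that $\|\cdot\|_{\mathcal P}$ is a seminorm. The predictor need not be the GP posterior mean.

An algorithm is *label-free* if its inputs do not depend on the labels. With fixed hyperparameters, this includes uncertainty sampling, variance reduction, and both methods of Takeno et al.

### 3.2 Complexity of an Ambiguity Set

Let $\mathcal Q_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$, for $j\ge0$. A nonempty family $A\subset\mathcal Q_j$ is *separated* if its cubes have disjoint closures. Sorting cubes by the parities of their $d$ indices splits $\mathcal Q_j$ into at most $2^d$ separated *parity classes*.

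For a nonnegative vector $u$ indexed by cubes of one level, and families $D,G$ of such cubes, set
$$W(u)=\sup_{p\in\mathcal P}\sum_Qp(Q)u_Q,\qquad \operatorname{cap}(D)=W(\mathbf 1_D),\qquad \kappa(G)=\min_{D\subset G,\ |D|\ge|G|/2}\operatorname{cap}(D).$$
Thus every half of $G$ receives mass at least $\kappa(G)$ in the worst case over $\mathcal P$.

**Definition 3.1.** For $1\le m\le|A|$, let $\omega(A,m)$ be the smallest median of $\kappa(G)$, where $G$ is a uniformly random $m$-subset of $A$. Define
$$\Lambda_T^{\rm F}=\max_{j,A,m}\ \omega(A,m)\min\Big\{\frac{|A|}T,\frac{4^{-\nu j}}m\Big\},\qquad
\Lambda_T^{\rm B}=\max_{j,A}\ \kappa(A)\min\Big\{\frac{|A|}T,4^{-\nu j}\Big\},$$
where $A$ ranges over the separated subfamilies of $\mathcal Q_j$.

To interpret $\Lambda_T^{\rm F}$, hide $m$ bumps at random among the cubes of $A$. Their squared height can be of order $|A|/T$ before they become detectable, and of order $4^{-\nu j}/m$ before the norm bound fails. The factor $\omega(A,m)$ converts this height into error.

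Taking $j=0$ shows that both quantities are at least $1/T$. The terms tend to zero as $j\to\infty$, so the maxima exist. Directly from the definition, either quantity satisfies
$$1/T\le\Lambda_T,\qquad \Lambda_n\le (T/n)\Lambda_T\quad(1\le n\le T). \tag{2}$$

To describe their values, let
$$\alpha(e)=\min\Big\{\frac{2\nu+d}{2\nu+2d},\ \frac{2\nu+e}{2\nu+d}\Big\},\qquad 0\le e\le d.$$
The exponent in (1) is $\alpha(0)$, and $\alpha(e)>\alpha(0)$ for every $e>0$.

**Lemma 3.2.** The following hold, with implied constants that may depend on the example.

- **(a)** Always $\Lambda_T^{\rm F},\Lambda_T^{\rm B}\le T^{-\alpha(0)}$. Both have this order if $\inf_x\sup_{p\in\mathcal P}p(\{x\})>0$, as for total variation and Wasserstein balls of fixed positive radius.
- **(b)** If some finite measure $\bar p$ satisfies $p\le\bar p$ for all $p\in\mathcal P$, then $\Lambda_T^{\rm F}=O(T^{-\alpha(d)})$. This covers every finite $\mathcal P$ and every $L^\infty$ ball of densities.
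- **(c)** If $\mathcal P$ consists of the densities with $L^q$ norm at most $\eta$, where $1<q<\infty$ and $\eta>1$, then $\Lambda_T^{\rm F}\asymp T^{-\alpha(d-d/q)}$.
- **(d)** For an integer $0\le e\le d$, let the *partial shift set* $\mathcal P_e$ consist of all products $\operatorname{Unif}([0,1]^e)\otimes\zeta$, with $\zeta$ an arbitrary distribution on $[0,1]^{d-e}$. Then $\Lambda_T^{\rm F}\asymp T^{-\alpha(e)}$.
- **(e)** If $\mathcal P$ contains the uniform distribution, then $\Lambda_T^{\rm B}\asymp T^{-\alpha(0)}$. If all $p\in\mathcal P$ are carried by one set meeting $O(2^{jd'})$ cubes of each $\mathcal Q_j$, then $\Lambda_T^{\rm B}=O(T^{-2\nu/(2\nu+d')})$.

The proof is in Appendix A.1.

### 3.3 Lower Bounds on the Error

In the next two theorems the noise is $\mathcal N(0,\sigma^2)$, which is admissible in Assumption 2.2 with $R=\sigma$.

**Theorem 3.3.** For every $\mathcal P$, every $T$, and every algorithm, the following hold.

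1. There is an $f$ with $\|f\|_{\mathcal H_k}\le B$ such that $\Pr(E_T\ge c\Lambda_T^{\rm F})\ge1/5$.
2. Under Assumption 2.3, $\Pr(E_T\ge c\Lambda_T^{\rm B})\ge1/5$.

**Theorem 3.4.** Let $\mathcal P=\mathcal P_e$ with $0<e<d$. For every label-free algorithm, with any predictor, there is an $f$ with $\|f\|_{\mathcal H_k}\le B$ such that
$$\Pr\Big(E_T\ge c\,T^{-\frac{2\nu+e}{2\nu+e+d}}\Big)\ge1/5.$$

The exponent in Theorem 3.4 is strictly smaller than $\alpha(e)$. Both theorems are proved in Appendix A.2.

### 3.4 Multiscale Expansion

For a dyadic cube $Q$, let $Z_Q$ be the equispaced grid of $(\lceil s\rceil+1)^d$ points in $\overline Q$. For $\theta\in\mathbb R^{Z_Q}$, let $P_Q[\theta]$ be the interpolating polynomial of degree at most $\lceil s\rceil$ in each variable. Writing $|\theta|$ for the maximum norm, we have $\sup_{\overline Q}|P_Q[\theta]|\le C|\theta|$ by scaling.

Put $\Pi_Qf=P_Q[f|_{Z_Q}]$. If $Q^+$ is the parent of $Q$, define
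$$\theta_Q=(f-\Pi_{Q^+}f)|_{Z_Q},$$
with $\Pi_{Q^+}f=0$ when $Q=\mathcal X$. Each entry of $\theta_Q$ is a linear combination of at most $C$ values of $f$, with coefficients bounded by $C$. Since $P_Q[\theta_Q]=\Pi_Qf-\Pi_{Q^+}f$, telescoping gives
$$f=\sum_{j\ge0}\sum_{Q\in\mathcal Q_j}\mathbf 1_QP_Q[\theta_Q], \tag{3}$$
with uniform convergence for every continuous $f$.

**Lemma 3.5.** For $f\in\mathcal H_k$ and every $j$,
$$\sum_{Q\in\mathcal Q_j}|\theta_Q|^2\le C4^{-\nu j}\|f\|_{\mathcal H_k}^2.$$
Under Assumption 2.3, with probability at least $1-\delta/2$, we have $|\theta_Q|^2\le C4^{-\nu j}(j+\log(2/\delta))$ for all $j$ and all $Q\in\mathcal Q_j$.

The proof is in Appendix A.3.

## 4 Proposed Methods and Analysis

We estimate each level of (3) separately. The algorithm keeps a set of active cubes, and in each round it retires a constant fraction of them and fixes their estimates. The remaining cubes can then receive more labels. The difficulty is to retire cubes whose total error is small under every $p\in\mathcal P$, when most coefficients are too small to measure individually.

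### 4.1 Algorithms

Let $T\ge2$ and $\delta\in(0,1)$. Set
$$L=\lceil C_0\log(T/\delta)\rceil,\qquad J=\lceil\log_2(T)/(2\nu)\rceil,$$
and let $n=2^I$ be the largest power of two not exceeding $T/(C_1L^5)$. The constants $C_0,C_1\ge1$ are sufficiently large in terms of $d$, $\nu$, and the noise level. If $T<C_1L^5$, or if the budget would ever be exceeded, the algorithm returns $0$. It does not need to know $B$.

**Estimates.** For $0\le i\le I$, let $\tilde\theta_{Q,i}$ be obtained by replacing each function value in $\theta_Q$ by the mean of $L2^i$ fresh labels. It is computed only when first requested, and then stored. Call it *significant* if $|\tilde\theta_{Q,i}|\ge2\cdot2^{-i/2}$.

In a round with active set $A$, put $N=|A|$ and $b=N/n$. If $b\le1$, let $i^*$ be the largest $i$ with $2^{-i}\ge b$. A cube retired in this round receives the estimate
$$\hat\theta_Q=\begin{cases}\tilde\theta_{Q,i^*}&\text{if }b\le1\text{ and }\tilde\theta_{Q,i^*}\text{ is significant},\\0&\text{otherwise.}\end{cases} \tag{4}$$

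**Scans.** A scan draws independent uniform variables $U_Q\in(0,1]$ for $Q\in A$. It requests $\tilde\theta_{Q,i}$ for every $i\le I$ with $U_Q\le2^{-i}/b$. It returns the set $S$ of cubes for which one of these estimates is significant. A scan thus examines many cubes coarsely and a few cubes precisely.

**Scores.** For $H\subset A$ and $\beta>0$, define
$$r_\beta(H)=\max\Big\{\sum_{Q\in H}u_Q:\ u\in[0,1]^H,\ W(u)\le\beta\Big\}. \tag{5}$$
Let $u^\beta(H)$ be a fixed maximizer, extended by zero to $A$, and write
$$\nabla_Qr_\beta(H)=r_\beta(H\cup\{Q\})-r_\beta(H\setminus\{Q\})\in[0,1].$$
Run $L$ scans $S^1,\dots,S^L$. For each $0\le l<N$, draw independent uniform $l$-subsets $G_l^1,\dots,G_l^L$ of $A$, called *decoys*. The scores are
$$\bar v_Q(l,\beta)=\frac1L\sum_{t=1}^L\nabla_Qr_\beta(S^t\cup G_l^t). \tag{6}$$

> **Algorithm 1 (DRAL by elimination).**
>
> For each $j=0,\dots,J$ and each parity class $A\subset\mathcal Q_j$, repeat the following round until $A$ is empty.
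>
> 1. For each $\beta\in\{1,1/2,\dots,1/n\}$, declare $u^\beta(A)$ a $\beta$-candidate.
> 2. *(Frequentist version only.)* For the same $\beta$ and each $0\le l<N$, also declare the vector $\bar v(l,\beta)$ in (6) a $\beta$-candidate.
> 3. A candidate *qualifies* if at least $N/32$ of its entries are at least $1/48$. Choose a qualifying candidate with the smallest $\beta$, and let $D$ be the set of cubes where its entry is at least $1/48$.
> 4. Compute $\hat\theta_Q$ by (4) for $Q\in D$, and replace $A$ by $A\setminus D$.
>
> Return $\hat f=\sum_{j\le J}\sum_{Q\in\mathcal Q_j}\mathbf 1_QP_Q[\hat\theta_Q]$.

Step 3 is well defined because $u^1(A)=\mathbf 1_A$ qualifies. The Bayesian version omits Step 2 and is label-free.

**Roles of Scans and Decoys.** Suppose some $p\in\mathcal P$ puts substantial mass on cubes with large coefficients. A scan then finds enough of them to saturate the constraint in (5), so typical cubes under that $p$ get low scores and stay active. Lemma B.1 makes this precise for all $p$ at once, without a union bound over $\mathcal P$. The decoys cost no labels. They ensure that many cubes get high scores once $\beta$ reaches the value $\omega(A,m)$ from the lower bound (Lemma B.2).

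**Computational Complexity.** There are $O(T^{d/(2\nu)})$ cubes. For fixed $d$ and $\nu$, the number of problems (5) to be solved is polynomial in $T$ and $\log(1/\delta)$. Each has a linear objective and linear constraints. Finding a violated constraint amounts to maximizing the expectation of a piecewise constant function over $\mathcal P$.

### 4.2 Analysis

**Theorem 4.1.** Suppose Assumption 2.2 holds. For every $\mathcal P$, the frequentist version of Algorithm 1 satisfies, with probability at least $1-\delta$,
$$E_T\le C\,\Lambda_T^{\rm F}\log^8(T/\delta).$$

**Theorem 4.2.** Suppose Assumption 2.3 holds. For every $\mathcal P$, the Bayesian version of Algorithm 1 satisfies, with probability at least $1-\delta$,
$$E_T\le C\,\Lambda_T^{\rm B}\log^9(T/\delta).$$

The proofs are in Appendix B.

For Gaussian noise, let $E_T^*$ be the infimum of the errors that an algorithm can guarantee with probability $9/10$. The guarantee is uniform over $f$ under Assumption 2.2 and is taken under the prior under Assumption 2.3.

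**Corollary 4.3.** For every $\mathcal P$ and $T\ge2$,
$$c\Lambda_T\le E_T^*\le C\Lambda_T\log^9T,$$
where $\Lambda_T$ is $\Lambda_T^{\rm F}$ or $\Lambda_T^{\rm B}$ according to the assumption. In particular, under Assumption 2.2 and for $0<e<d$, the optimal rate for $\mathcal P_e$ is $T^{-\alpha(e)}$ up to logarithms, and every label-free algorithm is polynomially slower.

*Proof.* Combine Theorem 3.3 with Theorems 4.1 and 4.2 at $\delta=1/10$. The last claim follows from Lemma 3.2(d) and Theorem 3.4. ∎

Thus (1) improves polynomially for the sets in Lemma 3.2(b) and (c), for (d) with $e>0$, and for the second case of (e) with $d'<d$. Its exponent is optimal for the balls in (a). Moreover, $\alpha(e)=\alpha(d)$ whenever $e\ge d/2$. Hence, under the frequentist assumption, robustness to an arbitrary shift in a given half of the coordinates costs only logarithmic factors over a single uniform target.

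## 5 Related Work

The closest work is Takeno et al. (2025), from which we take the problem. Iwazaki and Takeno (2025) sharpened the dependence of the maximum posterior variance on the noise parameter, and Janz et al. (2026) determined the order of $\gamma_T$. Neither result involves $\mathcal P$. In experimental design, Allen-Zhu et al. (2021) gave near-optimal designs for variance criteria, and Mussmann (2026) analyzed the approximation ratio of greedy Bayesian design. Such designs are label-free, so Theorem 3.4 applies to them.

Some special cases of our rates are classical. For a single uniform target, $\alpha(d)$ is the usual exponent for smoothness $s$ (Stone, 1982). The loss in Lemma 3.2(c) is equivalent to a squared $L^{2q/(q-1)}$ norm, for which the two regimes under passive designs go back to Nemirovski (1985); see also Donoho et al. (1995). Our contribution is the formula and algorithm for arbitrary $\mathcal P$, where label-free designs no longer suffice.

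Castro et al. (2005) showed that AL does not improve the $L^2$ rate over Hölder classes. They and Bull (2013) obtained gains for spatially inhomogeneous functions. The nearest precedent for our separation is Heinrich (2023), who found polynomial gaps between adaptive and non-adaptive randomized approximation in mixed-norm spaces with exact function values. The loss for $\mathcal P_e$ is also a mixed norm. Zhang and Zhou (2025) study active classification with finitely many distributions.

Several of our tools have earlier sources. Thresholding multiscale coefficients follows Donoho et al. (1995). Repeatedly discarding coordinates and reallocating the budget appears in distilled sensing (Haupt et al., 2011). The scan is a form of Levin's work investment strategy (see Goldreich, 2017). Lemma B.1 is a leave-one-out argument in the spirit of Haussler et al. (1994) and of self-bounding functions (Boucheron et al., 2000).

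## 6 Conclusion

We determined the optimal DRAL error for Matérn kernels and arbitrary ambiguity sets, up to logarithmic factors. Under the Bayesian assumption a label-free design is near-optimal. Under the frequentist assumption, using labels can improve the exponent.

**Limitations and Future Work.** We have not optimized the logarithmic factors. When $\Lambda_T\asymp T^{-\alpha(0)}$, the bound (1) has fewer of them. We assume that any point of the cube can be queried and that the noise is identically distributed, whereas Takeno et al. also treat finite domains with general kernels and independent, non-identical noise. Extending the characterization to those settings remains open. Finally, our study is theoretical, and we have not evaluated Algorithm 1 empirically.

## References

- Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Math. Program.*, 2021.
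- N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 1950.
- S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Structures Algorithms*, 2000.
- A. D. Bull. Spatially-adaptive sensing in nonparametric regression. *Ann. Statist.*, 2013.
- R. Castro, R. Willett, and R. Nowak. Faster rates in regression via active learning. *NeurIPS*, 2005.
- D. Donoho, I. Johnstone, G. Kerkyacharian, and D. Picard. Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B*, 1995.
- T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.
- C. Frogner, S. Claici, E. Chien, and J. Solomon. Incorporating unlabeled data into distributionally robust learning. *JMLR*, 2021.
- O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.
- J. Haupt, R. Castro, and R. Nowak. Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, 2011.
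- D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inform. Comput.*, 1994.
- S. Heinrich. Randomized complexity of vector-valued approximation. arXiv:2306.13697, 2023.
- S. Iwazaki and S. Takeno. Improved regret analysis in Gaussian process bandits: optimality for noiseless reward, RKHS norm, and non-stationary variance. arXiv:2502.06363, 2025.
- D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.
- S. Mussmann. The approximation ratio for the risk of myopic Bayesian active learning for linear regression. arXiv:2607.06642, 2026.
- A. Nemirovski. Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.*, 1985.
- C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- S. Takeno, Y. Okura, Y. Inatsu, et al. Distributionally robust active learning for Gaussian process regression. arXiv:2502.16870, 2025.
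- H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
- C. Zhang and Y. Zhou. Towards fundamental limits for active multi-distribution learning. arXiv:2506.17607, 2025.

## Appendix A. Proofs for Section 3

Throughout the appendices, $h=2^{-j}$ and $N=|A|\le h^{-d}$. Let $A_j$ be the parity class with all indices even, counting from zero. Then $|A_j|\ge(2h)^{-d}$, with equality for $j\ge1$.

### A.1 Proof of Lemma 3.2

Write $M=\min\{N/T,h^{2\nu}/m\}$, $h_1=T^{-1/(2\nu+2d)}$, and $h_2=T^{-1/(2\nu+d)}$. Since $m\le N$ and $h\le N^{-1/d}$,
$$\frac mNM\le\min\{N/T,\ N^{-1-2\nu/d}\}\le T^{-\alpha(d)}. \tag{7}$$
Considering $h\ge h_2$ and $h\le h_2$ separately also gives, for $0\le e\le d$,
$$h^eM\le\min\{h^{e-d}/T,\ h^{2\nu+e}\}\le T^{-(2\nu+e)/(2\nu+d)}. \tag{8}$$

**(a)** Use $\omega,\kappa\le1$ and the second inequality of (8) with $e=0$. Under the additional condition, $\kappa$ is bounded below on nonempty families. Take $A=A_j$, $m=1$, and $h\asymp h_2$. A ball around $p_0$ satisfies the condition because it contains $(1-t)p_0+t\delta_x$ for all $x$ and a fixed small $t>0$.

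**(b)** A uniform $m$-subset $G$ has $\mathbb E\operatorname{cap}(G)\le\bar p(\mathcal X)m/N$. Markov's inequality gives $\omega(A,m)\le2\bar p(\mathcal X)m/N$. Apply (7).

**Upper bound in (c).** Let $\tau=1-1/q$. Hölder's inequality gives $\omega(A,m)\le\eta(mh^d)^\tau$. The product $(mh^d)^\tau M$ is at most each of
$$h^{-d}/T,\qquad h^{2\nu+\tau d},\qquad (h^{-d}/T)^{1-\tau}h^{(2\nu+d)\tau}.$$
Use the first bound for $h\ge h_1$ and the second for $h\le h_2$. The third is monotone in $h$, equals the first at $h_1$, and equals the second at $h_2$. Hence the product is at most $T^{-\alpha(\tau d)}$ for all $h$.

**Upper bound in (d).** Call the $h^{-e}$ cubes sharing their last $d-e$ indices a *fiber*. Then $\operatorname{cap}(D)=h^e\max_F|D\cap F|$, where $F$ ranges over fibers.

Given $Q\in G$, the expected number of other members of $G$ in its fiber is at most $\lambda=h^{-e}m/N$. Call $Q$ crowded if this number exceeds $4\lambda$. The expected number of crowded members is at most $m/4$. So with probability at least $1/2$, at least half of $G$ is not crowded. Therefore
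$$\omega(A,m)\le h^e(1+4\lambda)=h^e+4m/N.$$
Apply (7) and (8).

**Lower bounds in (c) and (d).** Both sets contain the uniform distribution, so $\kappa(A_j)\ge2^{-d-1}$. Taking $m=|A_j|$ and $h\asymp h_1$ gives $\Lambda_T^{\rm F}\gtrsim T^{-\alpha(d)}$.

Next, every cube has capacity at least of order $h^e$, where $e=\tau d$ in (c). This is immediate in (d). In (c), mix the uniform distribution on $\mathcal X$ with the uniform distribution on the cube, giving the latter weight $\min\{1,\eta-1\}h^{\tau d}$. Taking $A=A_j$, $m=1$, and $h\asymp h_2$ now gives $\Lambda_T^{\rm F}\gtrsim T^{-(2\nu+e)/(2\nu+d)}$.

**(e)** For the first claim, use (a) and $\kappa(A_j)\ge2^{-d-1}$ with $h\asymp h_2$. For the second, $\kappa(A)=0$ if at least half of the cubes of $A$ miss the carrying set. Only $N=O(h^{-d'})$ therefore contributes, and $\min\{h^{-d'}/T,h^{2\nu}\}\le T^{-2\nu/(2\nu+d')}$. ∎

### A.2 Proofs of Theorems 3.3 and 3.4

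Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and has compact support in $(-1/2,3/2)^d$. Let $\psi_Q$ be its translate and dilate to $Q$. For a separated family $A$, these functions have disjoint supports.

For each integer $0\le r\le\lceil s\rceil$, the squared $H^r(\mathbb R^d)$ norm of $\sum_Qz_Q\psi_Q$ is thus at most $Ch^{d-2r}\sum_Qz_Q^2$. Interpolating between $r=0$ and $r=\lceil s\rceil$ and using Lemma 2.1 gives
$$\Big\|\sum_{Q\in A}z_Q\psi_Q\Big\|_{\mathcal H_k}^2\le C_\psi h^{-2\nu}\sum_{Q\in A}z_Q^2. \tag{9}$$

**Lemma A.1.** Let $A$ be separated. Let $G$ be a random $m$-subset of $A$, let $(g_Q)_{Q\in A}$ be standard normal variables, and let $f_0$ be a random continuous function, all mutually independent. Put
$$f=f_0+a\sum_{Q\in G}g_Q\psi_Q,\qquad 0<a^2\le10^{-8}\sigma^2N/T.$$
Assume either that (i) $G$ is uniform, or that (ii) the algorithm is label-free and $\Pr(Q\in G)=m/N$ for all $Q\in A$. If $\Pr(\kappa(G)\ge w)\ge1/2$, then
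$$\Pr(E_T\ge a^2w/40000)\ge0.23.$$

*Proof.* Let $n_0=10^{-4}\sigma^2/a^2$. Call $Q$ *explored* if more than $n_0$ queries fall in the support of $\psi_Q$. Every run explores at most $T/n_0\le10^{-4}N$ cubes.

*Step 1: the expected number of explored cubes in $G$ is at most $m/100$.* In case (ii), this follows from the independence of $G$ and the queries. In case (i) with $m>N/2$, it follows from the deterministic bound above.

In case (i) with $m\le N/2$, pick $Q$ uniformly from $G$, and compare the run on $f$ with a run on $f^-=f-ag_Q\psi_Q$. Given $G\setminus\{Q\}$, the cube $Q$ is uniform among at least $N/2$ cubes and independent of the run on $f^-$. That run therefore explores $Q$ with probability at most $2\cdot10^{-4}$.

Now fix $Q$, $f^-$, and $g_Q$. Stop each run as soon as it selects a query that makes $Q$ explored, before it sees that label. The stopped transcripts determine whether $Q$ is explored, and at most $n_0$ of their labels have different means under $f$ and $f^-$. By the chain rule, their Kullback–Leibler divergence is at most
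$$\frac{n_0a^2g_Q^2}{2\sigma^2}=\frac{10^{-4}g_Q^2}2.$$
Pinsker's inequality bounds their total variation distance by $|g_Q|/200$. Averaging, the run on $f$ explores $Q$ with probability at most $2\cdot10^{-4}+1/200<1/100$.

*Step 2: two posterior draws are far apart.* Condition on $f_0$, $G$, the data, and the algorithm's randomness. Because the supports are disjoint, the $g_Q$ with $Q\in G$ are then independent Gaussians with variances
$$\Big(1+a^2\sigma^{-2}\sum_t\psi_Q(x_t)^2\Big)^{-1}.$$
This is at least $1/2$ if $Q$ is unexplored. Let $g'$ be a conditionally independent copy, and let $f'$ be the corresponding function. For unexplored $Q$, the difference $g_Q-g'_Q$ is a centered Gaussian of variance at least $1$. So $|g_Q-g_Q'|<1/100$ has conditional probability less than $1/100$.

By Step 1, the expected number of $Q\in G$ with $|g_Q-g'_Q|<1/100$ is at most $m/50$. With probability at least $0.96$, this number is at most $m/2$. Since $f-f'=a(g_Q-g'_Q)$ on $Q$, on that event
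$$\|f-f'\|_{\mathcal P}^2\ge10^{-4}a^2\kappa(G).$$
Thus $\|f-f'\|_{\mathcal P}^2\ge10^{-4}a^2w$ with probability at least $0.46$. The pairs $(f,\hat f)$ and $(f',\hat f)$ have the same law, so the triangle inequality and a union bound finish the proof. ∎

**Proof of Theorem 3.3, part 1.** Choose $j,A,m$ attaining $\Lambda_T^{\rm F}$. Apply Lemma A.1(i) with $f_0=0$, $w=\omega(A,m)$, and
$$a^2=\min\Big\{\frac{10^{-8}\sigma^2N}T,\ \frac{B^2h^{2\nu}}{50C_\psi m}\Big\}. \tag{10}$$
By (9) and Markov's inequality, $\Pr(\|f\|_{\mathcal H_k}>B)\le0.02$. So with probability at least $0.21$, both $\|f\|_{\mathcal H_k}\le B$ and $E_T\ge c\Lambda_T^{\rm F}$ hold. Some fixed $f$ in the ball therefore has the claimed property. ∎

**Proof of Theorem 3.3, part 2.** Choose $j,A$ attaining $\Lambda_T^{\rm B}$, and put $a^2=\min\{10^{-8}\sigma^2N/T,\ h^{2\nu}/C_\psi\}$. By (9), the map $Vz=a\sum_Qz_Q\psi_Q$ from Euclidean $\mathbb R^A$ to $\mathcal H_k$ is a contraction. Hence
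$$k(x,x')-a^2\sum_{Q\in A}\psi_Q(x)\psi_Q(x')=\big\langle k(x,\cdot),(\mathrm{Id}-VV^*)k(x',\cdot)\big\rangle_{\mathcal H_k}$$
is positive semidefinite. A draw from $\mathcal{GP}(0,k)$ can thus be written as $f_0+a\sum_{Q\in A}g_Q\psi_Q$ with an independent Gaussian process $f_0$. Apply Lemma A.1(i) with $G=A$ and $w=\kappa(A)$. ∎

**Proof of Theorem 3.4.** Take $A=A_j$ with $j\ge1$ and $h\asymp T^{-1/(2\nu+e+d)}$. Choose a fiber uniformly among those meeting $A$, and let $G$ be its intersection with $A$. Then $N=(2h)^{-d}$, $m=(2h)^{-e}$, and $\kappa(G)\ge2^{-e-1}$. The value (10) is of order
$$\min\{h^{-d}/T,\ h^{2\nu+e}\}\asymp T^{-(2\nu+e)/(2\nu+e+d)}.$$
Apply Lemma A.1(ii) with $f_0=0$, and conclude as in part 1. ∎

### A.3 Proof of Lemma 3.5

For $j=0$, use $|\theta_{\mathcal X}|\le\|f\|_\infty\le\|f\|_{\mathcal H_k}$. For $j\ge1$, the linear map $f\mapsto\theta_Q$ vanishes on polynomials of degree less than $s$ and satisfies $|\theta_Q|\le C\sup_{\overline{Q^+}}|f|$. Lemma 2.1 therefore gives $|\theta_Q|\le Ch^\nu|f|_{H^s(Q^+)}$. Squaring and summing by superadditivity proves the first claim.

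Under $\mathcal{GP}(0,k)$, a finite linear combination of function values is a centered Gaussian whose variance is its squared norm as a functional on $\mathcal H_k$. By the first claim, every entry of $\theta_Q$ has variance at most $C4^{-\nu j}$. Level $j$ has at most $C2^{jd}$ entries. Apply the Gaussian tail bound and a union bound, allotting probability $\delta2^{-j-2}$ to level $j$. ∎

## Appendix B. Proofs for Section 4

### B.1 Two Properties of the Scores

Let $S\subset A$ contain each $Q$ independently with probability $\pi_Q$. Let $G_l$ be a uniform $l$-subset of $A$, independent of $S$, and define
$$v_Q(l,\beta)=\mathbb E\,\nabla_Qr_\beta(S\cup G_l).$$

**Lemma B.1.** For all $l$ and $\beta$, the vector $v=v(l,\beta)$ satisfies
$$W\big((\pi_Qv_Q)_{Q\in A}\big)\le\beta,\qquad v_Q\operatorname{cap}(\{Q\})\le\beta\quad\text{for all }Q\in A.$$

*Proof.* If $Q\in H$, deleting the coordinate $Q$ from $u^\beta(H)$ leaves a feasible vector for $H\setminus\{Q\}$. Hence
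$$\nabla_Qr_\beta(H)\le u_Q^\beta(H)\qquad(Q\in H). \tag{11}$$
Take $H=S\cup G_l$. The quantity $\nabla_Qr_\beta(H)$ depends only on $H\setminus\{Q\}$, so it is independent of the event $Q\in S$. By (11),
$$\pi_Qv_Q=\mathbb E\big[\mathbf 1\{Q\in S\}\nabla_Qr_\beta(H)\big]\le\mathbb E\,u_Q^\beta(H).$$
For any $p\in\mathcal P$, multiply by $p(Q)$ and sum over $Q$. Feasibility of $u^\beta(H)$ bounds the result by $\beta$, which proves the first claim.

For the second, apply (11) to $H\cup\{Q\}$, and note that every feasible $u$ has $u_Q\operatorname{cap}(\{Q\})\le\beta$. ∎

**Lemma B.2.** Let $m$ be an integer with $1\le m\le N/2$ and $m\ge8\sum_Q\pi_Q$. If $\beta\ge\omega(A,m)$, then for some $l<m$, at least $N/32$ cubes have $v_Q(l,\beta)\ge1/32$.

*Proof.* With probability at least $1/2$ we have $\kappa(G_m)\le\beta$, and then $r_\beta(G_m)\ge m/2$. Since $r_\beta$ is monotone, $\mathbb E\,r_\beta(S\cup G_m)\ge m/4$. On the other hand, $\mathbb E\,r_\beta(S)\le\mathbb E|S|\le m/8$. By telescoping, some $l<m$ satisfies
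$$\frac18\le\mathbb E\,r_\beta(S\cup G_{l+1})-\mathbb E\,r_\beta(S\cup G_l)\le\frac1{N-l}\sum_{Q\in A}v_Q(l,\beta).$$
For the last inequality, generate $G_{l+1}$ by adding a uniform element of $A\setminus G_l$, and use $0\le r_\beta(H\cup\{Q\})-r_\beta(H)\le\nabla_Qr_\beta(H)$.

Thus $\sum_Qv_Q(l,\beta)\ge N/16$. Entries below $1/32$ contribute at most $N/32$, and every entry is at most $1$. The claim follows. ∎

### B.2 The Good Event and the Label Budget

Assume $T\ge C_1L^5$, fix $f$, and consider the algorithm without its budget cutoff. Because the noise is i.i.d., we may generate the whole table $(\tilde\theta_{Q,i})$ in advance, independently of the algorithm's randomness, and reveal entries on request.

Let $i_Q$ be the smallest $i\le I$ for which $\tilde\theta_{Q,i}$ is significant, with $i_Q=\infty$ if there is none. A scan returns exactly $\{Q:U_Q\le2^{-i_Q}/b\}$. Conditionally on the table and on earlier rounds, it therefore has the law considered in Appendix B.1, with
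$$\pi_Q=\min\{1,\ 2^{-i_Q}/b\}. \tag{12}$$

For $C_0$ large enough, the following hold together with probability at least $1-\delta/2$.

- **(E1)** $|\tilde\theta_{Q,i}-\theta_Q|\le2^{-i/2}$ for all $i\le I$ and all cubes of level at most $J$.
- **(E2)** In every round, $|\bar v_Q(l,\beta)-v_Q(l,\beta)|\le1/96$ for all $Q,l,\beta$.
- **(E3)** In every round and for every $i$, the $L$ scans make at most $2Ln2^{-i}$ requests of precision $i$.

Indeed, each individual inequality fails with probability at most $C\exp(-cL)$. For (E1), this is the sub-Gaussian tail bound. For (E2), it is Hoeffding's inequality, conditionally on the table and the past. For (E3), the count is conditionally binomial with mean at most $Ln2^{-i}$, and $Ln2^{-i}\ge L$, so the Chernoff bound applies. The number of inequalities is polynomial in $T$, so a union bound suffices.

A request of precision $i$ costs at most $CL2^i$ labels. By (E3), the scans of one round cost at most $C(I+1)L^2n\le CL^3n$. Step 4 costs at most $CLN2^{i^*}\le CLn$. Each round shrinks $A$ by a factor of at most $31/32$, so each level takes at most $CL$ rounds. There are at most $CL$ levels. The total cost is at most $CL^5n\le T$ for $C_1$ large enough, so the cutoff is never reached on this event.

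Write $\Delta_Q=|\hat\theta_Q-\theta_Q|^2$. By (E1), a significant $\tilde\theta_{Q,i}$ implies $|\theta_Q|\ge2^{-i/2}$, and an insignificant one implies $|\theta_Q|\le3\cdot2^{-i/2}$. Since $2^{-i^*}<2b$, the rule (4) gives
$$\Delta_Q\le|\theta_Q|^2\ \text{ always},\qquad \Delta_Q\le18b\ \text{ if }b\le1. \tag{13}$$

### B.3 Proof of Theorem 4.1

If $T<C_1L^5$, then $E_T\le B^2$, and the claim follows from $\Lambda_T^{\rm F}\ge1/T$. Otherwise, work on (E1)–(E3).

Fix a round at level $j$, with active set $A$, chosen value $\beta$, and retired set $D$. By Lemma 3.5,
$$\sum_{Q\in\mathcal Q_j}|\theta_Q|^2\le\rho:=C_2h^{2\nu}$$
for a constant $C_2$. Steps 1–3 below show that
$$W(\Delta\mathbf 1_D)\le C\Lambda_n^{\rm F}, \tag{14}$$
where products of vectors are taken entrywise.

*Step 1: detection probabilities control the errors.* We claim that
$$\pi_Q\le|\theta_Q|^2/b\quad(Q\in A),\qquad \Delta_Q\le Cb\pi_Q+9/n\quad(Q\in D). \tag{15}$$
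The first inequality follows from (12) and $2^{-i_Q}\le|\theta_Q|^2$. For the second, if $\pi_Q=1$, then $b\le1$ and (13) applies. If $\pi_Q<1$, then $b\pi_Q=2^{-i_Q}$ and $\Delta_Q\le|\theta_Q|^2$, and there are three cases.

- If $i_Q=0$, then $|\theta_Q|^2\le C_2=C_2b\pi_Q$.
- If $1\le i_Q\le I$, precision $i_Q-1$ is insignificant, so $|\theta_Q|^2\le18\cdot2^{-i_Q}=18b\pi_Q$.
- If $i_Q=\infty$, precision $I$ is insignificant, so $|\theta_Q|^2\le9/n$.

*Step 2: the retired cubes have small error.* We have
$$W(\pi\mathbf 1_D)\le96\beta,\qquad \operatorname{cap}(\{Q\})\le96\beta\quad(Q\in D). \tag{16}$$
Indeed, if the chosen candidate is $u^\beta(A)$, then $\operatorname{cap}(D)\le48\beta$, which implies (16). If it is $\bar v(l,\beta)$, then (E2) gives $v_Q(l,\beta)\ge1/96$ on $D$, and Lemma B.1 applies.

By (15) and the first part of (16), $W(\Delta\mathbf 1_D)\le Cb\beta+9/n$. By (13) and the second part of (16), $W(\Delta\mathbf 1_D)\le96\rho\beta$. Therefore
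$$W(\Delta\mathbf 1_D)\le C\min\{b,\rho\}\,\beta+9/n. \tag{17}$$

*Step 3: the chosen $\beta$ is small.* Put $m_0=\max\{1,\lceil8\sum_{Q\in A}\pi_Q\rceil\}$. By (15), $m_0\le1+8\rho/b$. Let $m=m_0$ if $m_0\le N/2$, and $m=N$ otherwise. Let $\beta'$ be the smallest grid value with $\beta'\ge\omega(A,m)$.

If $m_0\le N/2$, Lemma B.2 and (E2) show that some $\bar v(l,\beta')$ qualifies, because $1/32-1/96=1/48$. Otherwise $\omega(A,m)=\kappa(A)$, so the entries of $u^{\beta'}(A)$ sum to at least $N/2$, and this candidate qualifies. In both cases,
$$\beta\le\beta'\le2\omega(A,m)+1/n.$$
In both cases we also have $m\le2m_0\le2+16\rho/b$. Hence $m\min\{b,\rho\}\le18\rho$, and
$$\min\{b,\rho\}\le\min\{b,\ 18\rho/m\}\le C\min\{N/n,\ h^{2\nu}/m\}.$$
Insert these bounds into (17). Since $A$ is separated and $\rho\le C_2$, the result is at most $C(\Lambda_n^{\rm F}+1/n)$. By (2), this proves (14).

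*Step 4: summation.* Let $\xi_j=\sum_{Q\in\mathcal Q_j}\mathbf 1_QP_Q[\hat\theta_Q-\theta_Q]$. The retired sets of at most $CL$ rounds partition $\mathcal Q_j$. Subadditivity of $W$ and (14) give $\|\xi_j\|_{\mathcal P}^2\le CL\Lambda_n^{\rm F}$.

By Lemma 3.5, the terms of (3) with $j>J$ have total supremum norm at most $C2^{-\nu J}\le CT^{-1/2}$. The triangle inequality, (2), and $T/n\le2C_1L^5$ now yield
$$E_T\le C(J+1)^2L\Lambda_n^{\rm F}+C/T\le CL^3\Lambda_n^{\rm F}\le CL^8\Lambda_T^{\rm F}.\qquad∎$$

### B.4 Proof of Theorem 4.2

Work on the event of Lemma 3.5. If $T<C_1L^5$, then (3) gives $E_T\le\|f\|_\infty^2\le CL$, and the claim follows from (2). Otherwise, intersect this event with (E1). The intersection has probability at least $1-\delta$. There are no scans, so the budget bound of Appendix B.2 holds without (E3).

In a round at level $j$, the candidate $u^{\beta'}(A)$ qualifies for every grid value $\beta'\ge\kappa(A)$. Hence the chosen $\beta$ and the retired set $D$ satisfy
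$$\operatorname{cap}(D)\le48\beta\le96\kappa(A)+48/n.$$
By Lemma 3.5 and (13), $\Delta_Q\le CL\min\{b,h^{2\nu}\}$ for $Q\in D$. This includes the case $b>1$, where the minimum is $h^{2\nu}$. Consequently,
$$W(\Delta\mathbf 1_D)\le CL\min\{N/n,\ h^{2\nu}\}\big(\kappa(A)+1/n\big)\le CL\Lambda_n^{\rm B}.$$
The terms of (3) with $j>J$ have total supremum norm at most $C\sum_{j>J}2^{-\nu j}\sqrt{j+L}\le C\sqrt{L/T}$. Summing as in Step 4 of Appendix B.3 gives
$$E_T\le CL^4\Lambda_n^{\rm B}\le CL^9\Lambda_T^{\rm B}.\qquad∎$$
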